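\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Nourdin--Poly total variation theorem for
multilinear polynomials in independent Gaussian, Gamma or Beta random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}:
Take multilinear polynomials of bounded degree in i.i.d.\ random variables
having a finite variance and an almost everywhere continuous density. We prove
that any nonconstant limit in law of such polynomials has a density, and is also
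a limit in total variation. This contains the theorem of Nourdin and Poly on
Gaussian, Gamma and Beta variables, and removes its restrictions on the
parameters. The proof is short and self-contained: a rotation that preserves the
law reduces the problem to trigonometric polynomials in one variable. It uses
neither the Carbery--Wright inequality nor Markov operators nor integration by
parts. It gives no rate of convergence.

\medskip
\noindent{\bf Mathematics Subject Classification:} 60F05, 60B10, 60E15.}

\section{Introduction and main results}

Two real random variables $F$ and $G$ are close in total variation when
\begin{equation}\label{tv}
d_{TV}(F,G)=\sup_{B\in\mathcal{B}(\R)}\big(P(F\in B)-P(G\in B)\big)
\end{equation}
is small. (No absolute value is needed, since $B$ may be replaced by its
complement.) Convergence for this distance is much more demanding than
convergence in law, because it rules out fast oscillations. For example, the laws
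with densities $1+\sin(2\pi nx)$ on $[0,1]$ tend weakly to the uniform law, while
staying at distance $1/\pi$ from it.

Polynomials of bounded degree often cannot oscillate in this way, however many
variables they involve. Nourdin and Poly showed in \cite{NP1} that, within a
finite sum of Wiener chaoses, convergence in law to a nonconstant limit always
holds in total variation. In \cite{NP2} they obtained the same conclusion for
multilinear polynomials in i.i.d.\ variables with law $N(0,1)$, $\Gamma(r,1)$ with
$r\geq1$, or $\beta(a,b)$ with $a,b\geq1$. Their argument combines
hypercontractivity, the Carbery--Wright inequality \cite{CW}, the spectral theory
of three diffusion operators, an integration by parts and a smoothing procedure.
Kosov \cite{K1} then treated arbitrary polynomials under log-concave measures,
with a rate. His proof also rests on the Carbery--Wright inequality and on
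integration by parts, and adds the localization lemma. See \cite{K2} for
regularity estimates under $s$-concave and product measures, and \cite{KZ} for
random vectors. In another direction, \cite{NP3} and \cite{BC} replace
log-concavity by a Doeblin condition, and obtain convergence in total variation
when the influence of each single variable tends to zero.

The purpose of this note is to give an elementary proof of the theorem of
\cite{NP2}. The proof uses so little about the underlying law that it yields the
following statement at no extra cost.

\begin{theorem}\label{main}
Let $X_1,X_2,\ldots$ be independent copies of a real random variable $X$ having a
finite variance and a density which is continuous at Lebesgue almost every point.
Let $d\geq1$ be an integer, and let
\[
F_n=Q_n(X_1,\ldots,X_{m_n}),\qquad n\geq1,
\]
where each $Q_n$ is a real multilinear polynomial of degree at most $d$. If $F_n$
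converges in law to a nonconstant random variable $F_\infty$, then $F_\infty$ has a
density and $d_{TV}(F_n,F_\infty)\to0$.
\end{theorem}

Here \emph{multilinear of degree at most $d$} refers to the linear combinations
$\sum_S a_Sx_S$ of the monomials $x_S=\prod_{j\in S}x_j$ with $|S|\leq d$, where
$x_\emptyset=1$. The hypothesis on $X$ holds for $N(0,1)$, for $\Gamma(r,1)$ with any
$r>0$, and for $\beta(a,b)$ with any $a,b>0$. Thus Theorem \ref{main} contains
\cite[Theorem 1.1]{NP2}. Unlike \cite{K1}, it provides no rate and is confined to
multilinear polynomials.

The proof rests on two observations.
\begin{enumerate}
\item[(a)] One can write $X_j=A_j+2R_j\cos U_j$ with uniform angles $U_j$. Adding the
same $\theta$ to all the angles leaves the law of $F_n$ unchanged, and turns $F_n$
into a random trigonometric polynomial in $\theta$ of degree at most $d$. Such
polynomials form a space of dimension $2d+1$, whatever $m_n$ is. In this space one
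can pass to the limit, and densities are given by a change of variable.
\item[(b)] It remains to see that the limiting trigonometric polynomial is almost
surely nonconstant. Its leading coefficient is a limit of polynomials in the
rotation invariant complex variables $R_je^{iU_j}$. For these, the small ball
estimate we need comes from the first two terms of the binomial series.
\end{enumerate}

Several ingredients have a history. For Gaussian variables, the rotation in (a) is
the familiar interpolation $X\cos\theta+X'\sin\theta$, see \cite{Pisier}. Splitting
off a uniform or smooth component from the law of $X$ is the starting point of
\cite{NP3,BC}, and \cite{BC} also singles out the highest homogeneous part that is
not negligible. Studying a law along one-dimensional curves is the idea of the
stratification method \cite{DLS}, and Lemma \ref{dens} is an easy relative of
Davydov's results on one-dimensional image measures \cite{Davydov}. Inequality
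(\ref{one}) is the affine case of an inequality of Weissler \cite{Weissler}, and we
tensorize it as Bonami \cite{Bonami} and Bayart \cite{Bayart} do. The good behaviour
of very small moments of Steinhaus sums was observed by Ullrich \cite{Ullrich}. What
is new here, to our knowledge, is the combination of (a) and (b). None of the
results just quoted is assumed below.

Section 2 contains three short lemmas, and Section 3 deduces Theorem \ref{main}
from them.

\section{Preliminaries}

We write $\T=\R/2\pi\mathbb{Z}$. The letter $U$ always denotes a random variable which
is uniform on $\T$.

\subsection{A uniform angle inside $X$}

\begin{lemma}\label{angle}
If $X$ has an almost everywhere continuous density $f$, then $X$ has the law of
$A+2R\cos U$, for some pair $(A,R)$ independent of $U$ and such that $R>0$ almost
surely.
\end{lemma}

\begin{proof}
Pick a uniform point on the unit sphere of $\R^3$, and write its first two
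coordinates as $(r\cos U,r\sin U)$. Then $r>0$ almost surely, $U$ is uniform and
independent of $r$, and $r\cos U$ is uniform on $[-1,1]$ by Archimedes' theorem.
This proves the lemma for the uniform law on any bounded interval, and hence for
countable mixtures of such laws.

Now let $f_N(x)$ be the infimum of $f$ on the half-open dyadic interval of length
$2^{-N}$ containing $x$. The step functions $f_N$ increase to $f$ at each continuity
point of $f$. So $f=f_0+\sum_{N\geq0}(f_{N+1}-f_N)$ almost everywhere, which exhibits
the law of $X$ as such a mixture.
\end{proof}

\subsection{Small balls for rotation invariant variables}

\begin{lemma}\label{small}
Let $W_1,W_2,\ldots$ be independent copies of $Re^{iU}$, where $R>0$ is independent of
$U$ and $E[R^2]\leq1$. There is a function $\eta$, depending only on $d$ and on the law
of $R$, such that $\eta(\e)\to0$ as $\e\to0$ and
\[
P\big(|Q(W_1,\ldots,W_m)|\leq\e\big)\leq\eta(\e),\qquad\e>0,
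\]
for every $m$ and every real multilinear polynomial $Q=\sum_Sa_Sx_S$ of degree at most
$d$ with $\sum_Sa_S^2=1$.
\end{lemma}

\begin{proof}
Fix $0<q<1$. We first check that
\begin{equation}\label{one}
E|u+ve^{iU}|^{2q}\geq\big(|u|^2+q|v|^2\big)^q,\qquad u,v\in\C.
\end{equation}
The left side is a symmetric function of $|u|$ and $|v|$, and of the two orders the
right side is larger when $|u|\geq|v|$. By homogeneity and continuity we may thus
assume $u=1$ and $0\leq v<1$. Parseval's identity for $(1+vz)^q=1+qvz+\cdots$ then
bounds the left side from below by $1+q^2v^2$, which is at least $(1+qv^2)^q$ by
concavity.

For a random variable $\xi\geq0$ put $\|\xi\|_q=(E[\xi^q])^{1/q}$. Since $q<1$, we have
the reverse Minkowski inequality $\|\xi+\xi'\|_q\geq\|\xi\|_q+\|\xi'\|_q$, and
$\rho:=q\|R^2\|_q\leq1$. Any multilinear $Q$ can be written $G+x_mH$, with $G$ and $H$
multilinear in $x_1,\ldots,x_{m-1}$. Evaluate these polynomials at $W=(W_j)$ and apply
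(\ref{one}) to the angle of $W_m$, everything else being fixed. Since $|W_m|$ is
independent of $H(W)$, we get
\[
\big\||Q(W)|^2\big\|_q\geq\big\||G(W)|^2+q|W_m|^2|H(W)|^2\big\|_q
\geq\big\||G(W)|^2\big\|_q+\rho\,\big\||H(W)|^2\big\|_q .
\]
By induction on $m$, $\||Q(W)|^2\|_q\geq\sum_S\rho^{|S|}a_S^2$. For $Q$ as in the
statement this sum is at least $\rho^d$, so that
\begin{equation}\label{moment}
E|Q(W)|^{2q}\geq\big(q^qE[R^{2q}]\big)^d .
\end{equation}

On the other hand $x^{2q}\leq1+qx^2$ for $x\geq0$, whence
$x^{2q}\leq\e^{2q}+\1_{\{x>\e\}}+qx^2$. Also $E|Q(W)|^2\leq1$, the monomials $W_S$ being
orthogonal. Taking $x=|Q(W)|$ and comparing with (\ref{moment}), we find
\[
P\big(|Q(W)|\leq\e\big)\leq\e^{2q}+q+1-\big(q^qE[R^{2q}]\big)^d .
\]
Let $\eta(\e)$ be the infimum of the right side over $q\in(0,1)$. Because $R>0$,
dominated convergence gives $q^qE[R^{2q}]\to1$ as $q\to0$. Letting first $\e\to0$ and
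then $q\to0$, we see that $\eta(\e)\to0$.
\end{proof}

\subsection{The density of a trigonometric polynomial}

Let $\V$ be the $(2d+1)$-dimensional space of real trigonometric polynomials of degree
at most $d$. For $t\in\V$ and $y\in\R$, define the finite, possibly empty, sum
\[
p(t,y)=\frac1{2\pi}\sum_{\theta\in\T:\ t(\theta)=y,\ t'(\theta)\neq0}\frac1{|t'(\theta)|}.
\]
Note that $p(t,\cdot)=0$ when $t$ is constant.

\begin{lemma}\label{dens}
If $t$ is nonconstant, then $p(t,\cdot)$ is a density of $t(U)$. Moreover, $p$ is lower
semicontinuous (in particular Borel) on $\V\times\R$.
\end{lemma}

\begin{proof}
If $t$ is nonconstant, the finitely many zeros of $t'$ cut $\T$ into arcs on which $t$
is strictly monotone. Changing variable on each arc gives the first claim. For the
second, fix $(t,y)$. By the implicit function theorem, when $(t,y)$ is slightly
perturbed, the simple roots of $t-y$ move continuously and remain simple and distinct.
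Their contribution to $p$ is therefore continuous, and any further roots contribute
nonnegative terms.
\end{proof}

\section{Proof of Theorem \ref{main}}

An affine change of the variables preserves the class of multilinear polynomials of
degree at most $d$, so we assume $E[X]=0$ and $E[X^2]=1$. It suffices to show that every
subsequence of $(F_n)$ has a further subsequence for which the conclusion holds. We
therefore extract subsequences freely, without changing notation. We shall use the
portmanteau theorem in the following form: if $T_n\to T$ in law and $\varphi\geq0$ is
lower semicontinuous, then
\begin{equation}\label{port}
E[\varphi(T)]\leq\liminf_n E[\varphi(T_n)].
\end{equation}

\bigskip

{\bf Step 1: rotation}. Let $(A_j,R_j,U_j)$, $j\geq1$, be independent copies of the
triple given by Lemma \ref{angle}. We have $E[R^2]\leq1$, because
$1=E[X^2]=E[A^2+2R^2]$. Put $W_j=R_je^{iU_j}$ and, for $\theta\in\T$,
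\[
X_j(\theta)=A_j+2R_j\cos(U_j+\theta)=A_j+W_je^{i\theta}+\overline{W_j}e^{-i\theta}.
\]
For each fixed $\theta$, the $X_j(\theta)$ are independent copies of $X$. Hence
\[
T_n(\theta)=Q_n\big(X_1(\theta),\ldots,X_{m_n}(\theta)\big)
\]
defines a random element $T_n$ of $\V$ such that every $T_n(\theta)$ has the law of
$F_n$. The values at $2d+1$ distinct points of $\T$ are linear coordinates on $\V$, so
the tightness of $(F_n)$ implies that of $(T_n)$. After an extraction, $T_n$ converges in
law to a random element $T$ of $\V$, and every $T(\theta)$ has the law of $F_\infty$.

\bigskip

{\bf Step 2: $T$ is almost surely nonconstant}. Let $Q_{n,l}$ be the homogeneous part of
degree $l$ of $Q_n$, and let $s_{n,l}$ be the Euclidean norm of its coefficients. The
monomials $X_S$ are orthonormal, so ${\rm Var}(F_n)=\sum_{l=1}^ds_{n,l}^2$. This variance
does not tend to zero: otherwise the constants $E[F_n]$ would converge in law to
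$F_\infty$, which is nonconstant. Let $k\geq1$ be the largest index for which $s_{n,k}$
does not tend to zero. After an extraction, there is $\delta>0$ such that
\[
s_{n,k}\geq\delta\ \text{ for all }n,\qquad\text{and}\qquad\sum_{l>k}s_{n,l}^2\to0 .
\]

Consider the Fourier coefficient
$c(t)=\frac1{2\pi}\int_\T t(\theta)e^{-ik\theta}d\theta$. A product of fewer than $k$
factors $X_j(\theta)$ does not contain the frequency $k$. In a product of exactly $k$
factors, this frequency arises only by choosing $W_je^{i\theta}$ in each of them.
Consequently
\[
c(T_n)=Q_{n,k}(W_1,\ldots,W_{m_n})+Z_n,
\]
where $Z_n$ is the contribution of the $Q_{n,l}$ with $l>k$. By the Cauchy--Schwarz
inequality,
\[
E|Z_n|^2\leq\frac1{2\pi}\int_\T
E\Big[\Big(\sum_{l>k}Q_{n,l}\big(X_1(\theta),\ldots,X_{m_n}(\theta)\big)\Big)^2\Big]d\theta
=\sum_{l>k}s_{n,l}^2\to0 .
\]
Apply (\ref{port}) to the indicator of the open set $\{|c|<\e\}$, and Lemma \ref{small}
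to $Q_{n,k}/s_{n,k}$. For every $\e>0$, this gives
\[
P\big(|c(T)|<\e\big)\leq\liminf_n\Big(P\big(|Q_{n,k}(W)|\leq2\e\big)+P\big(|Z_n|>\e\big)\Big)
\leq\eta(2\e/\delta).
\]
Letting $\e\to0$ shows that $c(T)\neq0$ almost surely. As $k\geq1$, the claim follows.

\bigskip

{\bf Step 3: conclusion}. Set $g_n(y)=E[p(T_n,y)]$ and $g(y)=E[p(T,y)]$. For any Borel
set $B$, Fubini's theorem and Lemma \ref{dens} give
\[
P(F_n\in B)=E\Big[\frac1{2\pi}\int_\T\1_B(T_n(\theta))\,d\theta\Big]\geq\int_Bg_n(y)\,dy,
\]
the only loss coming from the event that $T_n$ is constant. By Step 2, the same
computation for $T$ is an equality. In other words, $g$ is a density of $F_\infty$.

Finally, Lemma \ref{dens} and (\ref{port}) show that $g(y)\leq\liminf_ng_n(y)$ for every
$y$. So $(g-g_n)^+$ tends to zero almost everywhere, and it is dominated by $g$. In view
of (\ref{tv}),
\[
d_{TV}(F_\infty,F_n)\leq\sup_B\int_B\big(g(y)-g_n(y)\big)\,dy
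\leq\int_\R\big(g(y)-g_n(y)\big)^+dy\longrightarrow0 .
\]
This proves Theorem \ref{main}.\qed

\end{document}
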